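# A SELF-ADAPTIVE EXTRAGRADIENT-TYPE ALGORITHM FOR MONOTONE VARIATIONAL INCLUSION PROBLEMS, WITH OPTIMAL LEADING CONSTANTS FOR SMOOTH OR COCOERCIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm without problem-dependent parameters for finding a zero of $A+f$ in a Hilbert space, where $A$ is maximally monotone and $f$ is monotone and $L$-Lipschitz. If a zero exists, the algorithm converges strongly to the zero nearest to the starting point. After $N$ evaluations of $f$, its residual is at most $(c+o(1))R/N$, where $R$ bounds the initial distance to the solution set. One can always take $c=11L/3$, and one can take $c=1/\beta$ if $f$ is $\beta$-cocoercive. If $f'$ is uniformly continuous and has numerical range in a compact convex symmetric subset $K\ni0$ of the closed right half-plane, one can take $c=2/s(K)$, where $s(K)$ is an integral of the Green function of $K$. In infinite dimension, no deterministic method improves the last two constants, even if it knows $\beta$ or $K$.

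**Keywords.** Extragradient-type algorithm; Monotone variational inclusion problem; Strong convergence; Numerical range; Oracle complexity.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximally monotone, and $f:H\to H$ is monotone and $L$-Lipschitz. We study the problem of finding $x^*\in H$ with

$$0\in A(x^*)+f(x^*).\tag{1.1}$$

We write $F=A+f$, $\Gamma=F^{-1}(0)$ and $J^A_\lambda=(I+\lambda A)^{-1}$.

When $A$ is a normal cone, (1.1) is a variational inequality. For that case, the subgradient extragradient method of Censor, Gibali and Reich [4] follows a forward-backward step by a projection onto a half-space. Zhang and Chen [22] extended this idea to (1.1) through the iteration

$$\begin{cases}y_k=J^A_{\lambda_k}(x_k-\lambda_kf(x_k)),\\ T_k=\{u:\langle x_k-\lambda_kf(x_k)-y_k,u-y_k\rangle\le0\},\\ x_{k+1}=P_{T_k}(x_k-\gamma\eta_k\lambda_kf(y_k)).\end{cases}\tag{1.2}$$

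Here $\gamma\in(0,2)$, $\eta_k=\langle x_k-y_k,d_k\rangle/\|d_k\|^2$ and $d_k=x_k-y_k-\lambda_k(f(x_k)-f(y_k))$, and the stepsizes may be self-adaptive. They proved weak convergence of (1.2), and strong convergence of a variant to the solution of least norm. Both theorems assume that $f$ is cocoercive and that $A$ and $f$ have a common zero. Neither gives a rate.

Other methods, beginning with that of Tseng [20], converge without these two assumptions, and the optimal order of convergence is known. Let $R\ge\operatorname{dist}(x_0,\Gamma)$. With $N$ evaluations of $f$, anchored methods find $y$ and $v\in F(y)$ such that

$$\|v\|\le(c+o(1))\frac RN.\tag{1.3}$$

It remains to determine $c$.

The fast extragradient method of Lee and Kim [9] has $c=4L$ for $A=0$. It was extended to (1.1) by Cai, Oikonomou and Zheng [3], and the version of Sun, Zhang and Zhao [19, Theorem 1] attains every $c>4L$. This is the smallest constant known to us for general $A$.

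If $f$ is $\beta$-cocoercive and $\beta$ is known, Lieder's bound [11] for the Halpern iteration gives $c=1/\beta$, which Park and Ryu [14] showed to be optimal. Diakonikolas [6] gave parameter-free Halpern methods.

Shugart and Altschuler [16] used the Green function of a half-disc to prove $c\ge3\sqrt3L/2$ for Krylov methods on linear monotone equations.

This leaves two questions. What is the best constant in (1.3) when $A$ is arbitrary? Can a self-adaptive method attain it? We construct one algorithm, whose only input is $x_0$, that converges strongly to $P_\Gamma x_0$ whenever $\Gamma\ne\emptyset$. It satisfies (1.3) with all of the following constants at once (Theorem 3.1).

| Additional assumption on $f$ | Constant $c$ |
|---|---|
| none | $11L/3$ |
| $\beta$-cocoercive | $1/\beta$ |
| $f'$ uniformly continuous, with numerical range in an admissible set $K$ (Definition 2.1) | $2/s(K)$, see (2.1) |

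The last two constants are optimal among deterministic methods in infinite dimension (Theorem 3.2). In particular, for monotone $L$-Lipschitz $f$ with uniformly continuous derivative, the exact constant for (1.1) is $3\sqrt3L/2\approx2.598L$. For skew affine $f$ it is $2L$, twice the constant available when $A=0$. We do not claim that $11L/3$ is optimal, or that it improves what is known for $A=0$; see [23] for recent work on equations.

Section 2 contains the auxiliary results. Section 3 presents the algorithm, its analysis and the lower bound. Section 4 gives examples.

## 2. PRELIMINARIES

We use the following facts from [1]. The operator $F$ is maximally monotone, so its graph $G(F)$ is sequentially closed in the weak–strong topology and $\Gamma$ is closed and convex. If $J$ is a resolvent, then $J$ and $I-J$ are nonexpansive. If $w\in F(u)$, then $\|u-J^F_\lambda u\|\le\lambda\|w\|$. The operator $f$ is *$\beta$-cocoercive* if $\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2$ for all $x,y$. In that case $I-\tau f$ is nonexpansive for $0<\tau\le2\beta$.

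Expanding the squares shows that, if $z'=z-\lambda v$, then for all $y,u\in H$,

$$\|z'-u\|^2=\|z-u\|^2-2\lambda\langle v,y-u\rangle+\|z'-y\|^2-\|z-y\|^2.\tag{2.0}$$

**Definition 2.1.** The *numerical range* $W(B)$ of a bounded linear operator $B$ is the set of values $\langle Bx,x\rangle$ over the unit vectors of the complexification of $H$.

A set $K\subset\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge0\}$ is *admissible* if it is compact, convex and symmetric about the real axis, and $0\in K\ne\{0\}$.

A *rational polygon* is an admissible polygon with nonempty interior, vertices in $\mathbb Q+i\mathbb Q$, and an edge on the imaginary axis.

Let $K$ be admissible, and let $\chi$ map its exterior conformally onto the unit disc $\mathbb D$ with $\chi(\infty)=0$. The Green function is $g_K=-\log|\chi|$ outside $K$ and $g_K=0$ on $K$. It is continuous, and it increases when $K$ shrinks. Every polynomial $\varphi$ of degree at most $n$ satisfies the Bernstein–Walsh inequality $|\varphi|\le e^{ng_K}\max_K|\varphi|$; see [15]. Define

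$$s(K)=\frac1\pi\int_{-\infty}^\infty\frac{g_K(it)}{t^2}\,dt\in(0,\infty].\tag{2.1}$$

In the left half-plane, $g_K$ is harmonic and grows logarithmically. Hence the Poisson formula gives

$$\frac{g_K(r\zeta)}r=\frac{|\operatorname{Re}\zeta|}\pi\int_{-\infty}^\infty\frac{g_K(it)}{|r\zeta-it|^2}\,dt\qquad(r>0,\ \operatorname{Re}\zeta<0).\tag{2.2}$$

By monotone convergence,

$$s(K)=\lim_{r\downarrow0}g_K(-r)/r.\tag{2.3}$$

**Lemma 2.1.** *If $K$ is admissible and $s'<s(K)$, then some rational polygon $\Pi\supset K$ has $s(\Pi)>s'$.*

*Proof.* Take the closed squares of the grid $m^{-1}\mathbb Z^2$ that meet $K$ and lie in the closed right half-plane. Their convex hull $\Pi_m$ is a rational polygon that contains $K$ and lies within distance $\sqrt2/m$ of $K$. The maximum principle gives $g_{\Pi_m}\ge g_K-\max_{\Pi_m}g_K$, and this maximum tends to $0$. Now apply Fatou's lemma in (2.1). $\square$

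**Definition 2.2.** A *filter* is a pair of power series $P(\xi)=\sum p_j\xi^j$ and $Q(\xi)=\sum q_j\xi^j$ with real coefficients, holomorphic near $\overline{\mathbb D}$, such that

$$p_0>0,\qquad q_0=0,\qquad P(1)=0,\qquad Q(1)=1,\qquad P'(1)<0.$$

Its *speed* is $\tau=-1/P'(1)$.

The next filter comes from the generating function of the Faber polynomials, a classical tool for linear systems [8]. The positivity used in the proof also underlies [5].

**Lemma 2.2.** *Let $\Pi$ be a rational polygon and let $\varepsilon\in(0,1)$. Then $s=s(\Pi)$ is finite, and there is a filter of speed $s/(1+\varepsilon)$ with $Q'(1)=0$ and*

$$\operatorname{Re}\big(P(\xi)+\zeta Q(\xi)\big)\ge\frac{1-|\xi|}{2s}\qquad(\xi\in\mathbb D,\ \zeta\in\Pi).\tag{2.4}$$

*Proof.* Let $\psi$ map $\mathbb D$ conformally onto the exterior of $\Pi$, with a pole of negative residue at $0$. By symmetry, $\psi$ is real on the real axis and maps $(0,1)$ onto $(-\infty,0)$. By reflection, it extends conformally across an arc around $1$, and it maps this arc into the imaginary axis. Thus $\psi(1)=0$, and (2.3) gives $s=1/\psi'(1)$. Put

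$$Q_*(\xi)=\frac1{s\,\xi\psi'(\xi)},\qquad P_*=-\psi Q_*.$$

These functions are holomorphic in $\mathbb D$ and near $1$. They satisfy

$$P_*(0)=1/s,\quad Q_*(0)=0,\quad P_*(1)=0,\quad P_*'(1)=-1/s,\quad Q_*(1)=1.$$

Since $Q_*$ is real both on the arc and on the real axis, $Q_*'(1)=0$.

Let $\zeta\in\Pi$. The function $G=1/(\zeta-\psi)$ is univalent in $\mathbb D$ and vanishes at $0$. Its image is starlike about $0$ because $\Pi$ is convex. Such functions satisfy $\operatorname{Re}(\xi G'/G)>0$ [7, Chapter 2]. Therefore $P_*+\zeta Q_*=G/(s\xi G')$ has positive real part. Its value at $0$ is $1/s$, so Harnack's inequality gives (2.4) for $(P_*,Q_*)$.

Finally, let $\vartheta(\xi)=\xi(1-\varepsilon+\varepsilon\xi)$. Then $\vartheta(1)=1$, $\vartheta'(1)=1+\varepsilon$, $|\vartheta(\xi)|\le|\xi|$ on $\overline{\mathbb D}$, and $\vartheta$ maps $\overline{\mathbb D}\setminus\{1\}$ into $\mathbb D$. Hence $P=P_*\circ\vartheta$ and $Q=Q_*\circ\vartheta$ have the required properties. $\square$

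For boundaries that are twice continuously differentiable near $0$, the next inequality is [16, Lemma 3.3]. We need it for general convex sets.

**Lemma 2.3.** *Let $K$ be admissible and not contained in the imaginary axis, with $s=s(K)<\infty$. Let $\varphi_n$ be polynomials of degree at most $n$ with $\varphi_n(0)=0$ and $\max_K|\varphi_n|\le1$. Then $\limsup|\varphi_n'(0)|/n\le s/2$.*

*Proof.* The set $K$ contains a real number $a>0$. For $t>0$, the function $g_K((1+t)\zeta-ta)$ is the Green function of $(K+ta)/(1+t)\subset K$. It is therefore at least $g_K(\zeta)$.

Let $\zeta_n\to\zeta$ and $\rho>\max\{0,\operatorname{Re}\zeta\}$. Taking $t=\rho/(na)$ gives

$$ng_K(\zeta_n/n)\le ng_K\big((\zeta-\rho+o(1))/n\big)\longrightarrow s(\rho-\operatorname{Re}\zeta).$$

The limit follows from (2.2) by dominated convergence, since $|r\zeta'-it|\ge|t|\,|\operatorname{Re}\zeta'|/|\zeta'|$.

By the Bernstein–Walsh inequality, the functions $\varphi_n(\zeta/n)$ form a normal family. Letting $\rho\downarrow\max\{0,\operatorname{Re}\zeta\}$, we see that every limit $E$ satisfies

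$$|e^{s\zeta/2}E(\zeta)|\le e^{s|\operatorname{Re}\zeta|/2}.$$

Bernstein's inequality [2, Chapter 11] states that an entire function of exponential type at most $s/2$, bounded by $1$ on a line, has derivative bounded by $s/2$ on that line. As $E(0)=0$, it gives $|E'(0)|\le s/2$. $\square$

We approximate resolvents of $F$ by Tseng's method [20].

**Lemma 2.4.** *There is a procedure $\operatorname{Res}(z,\Lambda,\sigma)$, defined for $z\in H$, $\Lambda\ge1$ and $0<\sigma\le1/2$, which does not use $L$ and returns $(y,v)\in G(F)$ with*

$$\|y+\Lambda v-z\|\le\sigma\Lambda\|v\|.\tag{2.5}$$

*It uses at most $C\Lambda\log(\Lambda/\sigma)$ evaluations of $f$, including $f(y)$, where $C$ depends only on $L$. Moreover,*

$$(1-\sigma)\|v\|\le\|w\|+\|z-u\|/\Lambda\qquad\text{for all }(u,w)\in G(F).\tag{2.6}$$

*Proof.* Let $A_1=A+(I-z)/\Lambda$. A resolvent of $A_1$ costs one resolvent of $A$. Start with $b=z$ and $\lambda=1$, and compute $y=J^{A_1}_\lambda(b-\lambda f(b))$. If $\lambda\|f(y)-f(b)\|>\frac12\|y-b\|$, halve $\lambda$ and recompute $y$. Otherwise put

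$$b'=y-\lambda(f(y)-f(b)),\qquad e=\Lambda(b-b')/\lambda,\qquad v=(z+e-y)/\Lambda\in F(y).$$

Stop if (2.5) holds. If it does not, continue from $b'$ with the current $\lambda$.

We always have $\lambda\ge\lambda_0:=\min\{1,1/(4L)\}$, so the number of halvings is bounded in terms of $L$. The operator $A_1+f$ is $1/\Lambda$-strongly monotone, and its zero is $p=J^F_\Lambda z$. By (2.0),

$$\|b'-p\|^2\le\|b-p\|^2-\tfrac34\|b-y\|^2-\tfrac{2\lambda}\Lambda\|y-p\|^2\le\Big(1-\frac{\lambda_0}{4\Lambda}\Big)\|b-p\|^2.$$

Also $\|e\|\le2\Lambda\|b-p\|/\lambda_0$. So $\|e\|\le\frac\sigma2\|z-p\|$ holds within the stated number of evaluations.

Since $\Lambda v=(I-J^F_\Lambda)(z+e)$, we have $\Lambda\|v\|\ge\|z-p\|-\|e\|$. Thus (2.5) holds by that time. The same formula gives $\Lambda\|v\|\le\Lambda\|w\|+\|z-u\|+\|e\|$, which proves (2.6). $\square$

The last lemma is a known property of the anchored proximal point method. Its potential function is the one used in [9, 19].

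**Lemma 2.5.** *Let $\Gamma\neq\emptyset$, $\hat u=P_\Gamma x_0$ and $\|x_0-\hat u\|\le R$. Let $T_k>0$, $t_0=0$ and $t_k=t_{k-1}+T_k\to\infty$. Define $u_0=x_0$ and $(u_k,w_k)\in G(F)$ by*

$$u_k+T_kw_k=(t_{k-1}u_{k-1}+T_kx_0)/t_k.$$

*Then $\|u_k-\hat u\|\le R$, $\|w_k\|\le2R/t_k$ and $u_k\to\hat u$.*

*Proof.* The first bound follows by induction from nonexpansiveness of the resolvent. Put $V_k=t_k\langle w_k,u_k-x_0\rangle+\frac12t_k^2\|w_k\|^2$. Then $V_1\le0$, and for $k\ge2$ the recursion gives

$$V_{k-1}-V_k=\frac{t_kt_{k-1}}{T_k}\langle w_k-w_{k-1},u_k-u_{k-1}\rangle+\tfrac12\|t_kw_k-t_{k-1}w_{k-1}\|^2\ge0.$$

Hence

$$\tfrac12t_k\|w_k\|^2\le\langle w_k,x_0-u_k\rangle\le\langle w_k,x_0-\hat u\rangle\le R\|w_k\|.$$

It follows that all weak cluster points of $\{u_k\}$ lie in $\Gamma$. Therefore $\limsup\langle x_0-\hat u,u_k-\hat u\rangle\le0$. Finally, $\langle w_k,u_k-\hat u\rangle\ge0$ yields

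$$t_k\|u_k-\hat u\|^2\le t_{k-1}\|u_{k-1}-\hat u\|^2+2T_k\langle x_0-\hat u,u_k-\hat u\rangle.$$

Summing and dividing by $t_k$ proves $u_k\to\hat u$. $\square$

## 3. ALGORITHMS AND THE CONVERGENCE ANALYSIS

The first of the following conditions is always assumed. The other two are used only to improve the constant.

**Condition (i)** $A$ is maximally monotone, $f$ is monotone and $L$-Lipschitz, $\Gamma\ne\emptyset$, and $\operatorname{dist}(x_0,\Gamma)\le R$.

**Condition (ii)** $f$ is $\beta$-cocoercive, with $\beta>0$.

**Condition (iii)** $f$ is Fréchet differentiable, and for all $x,y\in H$,

$$W(f'(x))\subset K,\qquad\|f'(x)-f'(y)\|\le\omega(\|x-y\|).$$

Here $K$ is admissible, and $\omega$ is nondecreasing with $\omega(0+)=0$.

### 3.1. Half-space algorithm and its analysis

We use countably many filters, of three types.

- **Type I.** $\tau P=(1-\xi)+(1-\xi)^2\big(\frac2{15}+\frac\xi{12}\big)$ and $Q=2\xi-\xi^2$, with rational $\tau>0$.
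- **Type II.** $\tau P=1-\xi$ and $Q=\xi$, with rational $\tau>0$.
- **Type III.** The filter of Lemma 2.2, with a rational polygon $\Pi$ and rational $\varepsilon$.

In Step 2 below, type II gives the forward-backward method. Type I gives the forward-reflected-backward method of Malitsky and Tam [12] with two inertial terms added.

---

**Algorithm 1** The multistep half-space routine

**Initialization:** Give a filter of speed $\tau$, an integer $M\ge2$ and a point $z\in H$.

**Step 1.** For type I, set $\Lambda=0$, $x=z$ and $w=0$. For types II and III, set $\Lambda=M^{7/8}$ and compute $(x,w)=\operatorname{Res}(z,\Lambda,1/M)$. Abort if this has not finished after $\lceil M^{15/16}\rceil$ evaluations of $f$.

**Step 2.** Write $\tilde y_i=y_i-x$ and $\tilde f_i=f(y_i)-f(x)$. For $i=0,\dots,M-1$, compute

$$y_i=J^A_{1/p_0}\Big(x-\frac1{p_0}\Big[f(x)+\sum_{j=1}^i(p_j\tilde y_{i-j}+q_j\tilde f_{i-j})\Big]\Big),\tag{3.1}$$

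$$v_i=\tilde f_i-\sum_{j=0}^i(p_j\tilde y_{i-j}+q_j\tilde f_{i-j})\in F(y_i).\tag{3.2}$$

**Step 3.** With $T=\Lambda+\tau M$, return

$$z^+=z-\Lambda w-\tau\sum_iv_i,\qquad\bar y=\frac1T\Big(\Lambda x+\tau\sum_iy_i\Big),$$

$$\Delta=2\Lambda\langle w,z-x\rangle+2\tau\sum_i\langle v_i,z-y_i\rangle-\|z^+-z\|^2.$$

---

**Definition 3.1.** A *routine* is Algorithm 1 with a fixed filter and a fixed $M$. Its *length* is $T$ and its *cost* is $n=M+\lceil M^{15/16}\rceil$. A call *passes at level $\ell$* if it is not aborted and

$$\Delta\ge\|\bar y-z\|^2/\ell.\tag{3.3}$$

A call uses at most $n$ evaluations of $f$. For a fixed filter, $T/n\to\tau$ as $M\to\infty$.

The half-space

$$\Big\{u:\Lambda\langle w,u-x\rangle+\tau\sum_i\langle v_i,u-y_i\rangle\le0\Big\}$$

always contains $\Gamma$, whereas the half-space in (1.2) need not. If (3.3) holds, then $z^+$ is a relaxed projection of $z$ onto it. The test (3.3) is an averaged form of the relative error criterion of Solodov and Svaiter [18].

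**Lemma 3.1.** *If a call passes at level $\ell$, then for all $(u,u^*)\in G(F)$,*

$$\|z^+-u\|^2\le\|z-u-Tu^*\|^2+\ell T^2\|u^*\|^2.$$

*Proof.* Expanding the square and using monotonicity, we obtain

$$\begin{aligned}\|z^+-u\|^2&=\|z-u\|^2-2\Lambda\langle w,x-u\rangle-2\tau\sum_i\langle v_i,y_i-u\rangle-\Delta\\&\le\|z-u\|^2-2T\langle u^*,\bar y-u\rangle-\Delta\\&\le\|z-u-Tu^*\|^2+2T\langle u^*,z-\bar y\rangle-\|\bar y-z\|^2/\ell.\end{aligned}$$

The last two terms sum to at most $\ell T^2\|u^*\|^2$. $\square$

To decide which calls pass, we first compute the contribution of Step 2,

$$\Delta_0:=-2\tau\sum_i\langle v_i,\tilde y_i\rangle-\Big\|\tau\sum_iv_i\Big\|^2.$$

Sums run over $0\le i<M$. We write $\|\cdot\|_2$ for the $\ell^2$ norm over these indices, and $*$ for convolution with Taylor coefficients. Put

$$d_i=\tilde y_i-\tilde y_{i-1},\qquad h_i=\tilde f_i-\tilde f_{i-1},$$

where $\tilde y_i=\tilde f_i=0$ for $i<0$. By Definition 2.2, there are functions $\alpha,\gamma$, holomorphic near $\overline{\mathbb D}$, such that

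$$\tau P=(1-\xi)+(1-\xi)^2\alpha,\qquad\tau(Q-1)=-\tau Q'(1)(1-\xi)+(1-\xi)^2\gamma.$$

Summing (3.2) therefore gives

$$x-\tau\sum_{j\le i}v_j=y_i+\eta_i,\qquad\text{where }\ \eta=\alpha*d+\gamma*h-\tau Q'(1)\tilde f.\tag{3.4}$$

Apply (2.0) to consecutive points in (3.4), with $y=y_i$ and $u=x$, and add the results. With $\eta_{-1}=0$, this yields

$$\Delta_0=\sum_i\big(\|d_i-\eta_{i-1}\|^2-\|\eta_i\|^2\big)=\|d\|_2^2-2\sum_i\langle d_i,\eta_{i-1}\rangle-\|\eta_{M-1}\|^2.\tag{3.5}$$

**Lemma 3.2.** *A routine of type I with $\tau L\le6/11$ passes at level $500M$ from every point.*

*Proof.* Put $g_i=\tau h_i$. Then $\Delta=\Delta_0$ and $\eta_i=\frac2{15}d_i+\frac1{12}d_{i-1}-g_i$. Write $a=d_{M-1}$, $b=d_{M-2}$ and $g=g_{M-1}$. Comparing coefficients with (3.5) gives the identity

$$\begin{aligned}\Delta={}&\frac53\sum_i\Big(\frac{36}{121}\|d_i\|^2-\|g_i\|^2\Big)+\frac13\sum_i\langle d_i+d_{i-1},g_i+g_{i-1}\rangle\\&+\frac1{60}\sum_i\|10g_{i-1}+5d_i-2d_{i-1}-d_{i-2}\|^2+\frac1{242}\|d\|_2^2+E,\end{aligned}$$

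where the boundary term is

$$\begin{aligned}E&=\tfrac{59}{900}\|a\|^2+\tfrac7{720}\|b\|^2+\tfrac2{45}\langle a,b\rangle+\tfrac23\|g\|^2-\tfrac1{15}\langle a,g\rangle-\tfrac16\langle b,g\rangle\\&=\tfrac4{15}\langle a,g\rangle+\tfrac23\big\|g-\tfrac{2a+b}8\big\|^2+\tfrac1{720}\|a+b\|^2+\tfrac9{400}\|a\|^2-\tfrac1{480}\|b\|^2.\end{aligned}$$

The first sum is nonnegative because $\tau L\le6/11$. The second sum and $\langle a,g\rangle$ are nonnegative because $f$ is monotone. Hence

$$\Delta\ge\Big(\frac1{242}-\frac1{480}\Big)\|d\|_2^2\ge\frac{\|d\|_2^2}{500}.$$

It remains to note that $\|\bar y-z\|^2\le\max_i\|\tilde y_i\|^2\le M\|d\|_2^2$. $\square$

**Lemma 3.3.** *Fix a filter of type II or III. For type II, assume Condition (ii) and $\tau\le2\beta$. For type III, assume Condition (iii) and $K\subset\Pi$. Then, for every sufficiently large $M$, Step 1 is never aborted, and there is $\rho>0$ such that the call passes at level $M$ whenever $\|w\|\le\rho$. The threshold for $M$ depends only on the filter, $L$ and the data in the assumed condition. The number $\rho$ depends only on these and $M$.*

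*Proof.* Below, $C$ denotes constants independent of $M$, $z$ and $A$. By Lemma 2.4, Step 1 needs at most $CM^{7/8}\log M$ evaluations, so it is not aborted for large $M$.

First, we prove that

$$\|d\|_2^2\le CM\|w\|^2.\tag{3.6}$$

Since $w-f(x)\in A(x)$, we have $x=J^A_{1/p_0}(x+(w-f(x))/p_0)$. Comparison with (3.1) gives

$$p_0\|\tilde y_i\|\le\|w\|+\sum_{j=1}^i(|p_j|+L|q_j|)\|\tilde y_{i-j}\|.\tag{3.7}$$

In particular, $\|d_0\|\le\|w\|/p_0$. For type II, the points $x,y_0,y_1,\dots$ form an orbit of the nonexpansive map $J^A_\tau(I-\tau f)$. So $\|d_i\|\le\|d_0\|$, and (3.6) follows.

For type III, let $a_i=v_i-f(y_i)\in A(y_i)$ and $a_{-1}=w-f(x)\in A(x)$. By (3.2),

$$a_0-a_{-1}=-w-(P*d+Q*h)_0,\qquad a_i-a_{i-1}=-(P*d+Q*h)_i\quad(i\ge1).$$

Put $r=1-1/M$. Monotonicity of $A$ gives

$$\sum_ir^{2i}\langle(P*d+Q*h)_i,d_i\rangle\le-\langle w,d_0\rangle\le\|w\|^2/p_0.\tag{3.8}$$

Let $B=f'(x)$ and $\delta=\omega(\max_i\|\tilde y_i\|)$. Then $h_i=Bd_i+e_i$ with $\|e_i\|\le\delta\|d_i\|$. Put $\hat d(\xi)=\sum_id_i\xi^i$ and $\hat e(\xi)=\sum_ie_i\xi^i$. By Parseval's identity, the left side of (3.8) is the mean over $|\xi|=r$ of

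$$\operatorname{Re}\big\langle(P+QB)\hat d+Q\hat e,\hat d\big\rangle.$$

Since $W(B)\subset\Pi$, inequality (2.4) shows that this mean is at least

$$\Big(\frac1{2s(\Pi)M}-\delta\max_{\overline{\mathbb D}}|Q|\Big)\sum_ir^{2i}\|d_i\|^2.$$

By (3.7), $\max_i\|\tilde y_i\|\le C_M\|w\|$, where $C_M$ depends only on $M$, $L$ and the filter. We can therefore choose $\rho$ so that the factor in parentheses is at least $1/(4s(\Pi)M)$ whenever $\|w\|\le\rho$. As $r^{2i}\ge e^{-2}$ for $i<M$, (3.6) follows.

For both types, (3.6) and (3.4) imply

$$\max_i\|\tilde y_i\|\le CM\|w\|,\qquad\Big\|\tau\sum_iv_i\Big\|\le CM\|w\|.\tag{3.9}$$

Second, we prove that

$$\Delta_0\ge-CM^{3/2}\|w\|^2.\tag{3.10}$$

The coefficients of $\alpha$ and $\gamma$ are absolutely summable, and $\|h\|_2\le L\|d\|_2$. Also

$$\|\tilde f_{M-1}\|^2=\sum_i\langle h_i,\tilde f_i+\tilde f_{i-1}\rangle\le2\|h\|_2\|\tilde f\|_2.$$

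Thus (3.4) and (3.5) give

$$-\Delta_0\le C\|d\|_2\big(\|d\|_2+|Q'(1)|\,\|\tilde f\|_2\big).\tag{3.11}$$

For type III we have $Q'(1)=0$, so (3.10) follows from (3.6).

For type II, cocoercivity of $f$ and monotonicity of $A$ give $\beta\|\tilde f_i\|^2\le\langle v_i-w,\tilde y_i\rangle$. The definition of $\Delta_0$ gives $2\tau\sum_i\langle v_i,\tilde y_i\rangle\le-\Delta_0$. Using (3.6), (3.9) and (3.11), we find

$$\beta\|\tilde f\|_2^2\le C\sqrt M\,\|w\|\,\|\tilde f\|_2+CM^2\|w\|^2.$$

Hence $\|\tilde f\|_2\le CM\|w\|$, and (3.11) again yields (3.10).

Finally, let $e=x+\Lambda w-z$, so that $\|e\|\le\Lambda\|w\|/M$. Substituting $z=x+\Lambda w-e$ in the definition of $\Delta$ gives

$$\Delta=\Lambda^2\|w\|^2+\Delta_0-2\Big\langle e,\Lambda w+\tau\sum_iv_i\Big\rangle\ge(M^{7/4}-CM^{3/2})\|w\|^2.$$

On the other hand, $\|\bar y-z\|^2/M\le CM\|w\|^2$ by (3.9). So the call passes at level $M$ when $M$ is large. $\square$

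### 3.2. Strong convergence algorithm and convergence analysis

Fix an enumeration of all routines. The algorithm works in rounds, and in each round it uses the fastest available routine that has not yet failed. Searching an enumeration of candidates whose output can be checked goes back to Levin [10].

---

**Algorithm 2** The strongly convergent self-adaptive algorithm

**Initialization:** Let $x_0\in H$ be arbitrary. Set $k=0$, $t_0=0$ and $\ell=2$.

**Step 1.** Begin round $\ell$. Let $\mathcal L$ consist of those of the first $\ell$ routines whose length and cost are both at most $\ell$.

**Step 2.** Repeat the following until $\mathcal L$ is empty or the accepted calls of this round have total cost at least $\ell^7$.

Choose the first routine in $\mathcal L$ with the largest ratio $T/n$, and call it at

$$z=\frac{t_kx_k+Tx_0}{t_k+T}.$$

If the call passes at level $\ell$, accept it: set $x_{k+1}=z^+$, $T_{k+1}=T$, $t_{k+1}=t_k+T$ and $k\leftarrow k+1$. Otherwise delete the routine from $\mathcal L$.

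**Step 3.** Output $\operatorname{Res}(x_k,\ell^6,1/\ell)$. Set $\ell\leftarrow\ell+1$ and return to **Step 1**.

---

Let $(y^N,v^N)\in G(F)$ be the last output produced within $N$ evaluations of $f$. Each resolvent of $A$ is followed by an evaluation of $f$, so this output also takes at most $N$ resolvents.

**Theorem 3.1.** *Assume Condition (i). Then $\{x_k\}$ and $\{y^N\}$ converge strongly to $P_\Gamma x_0$. Moreover, for every $\varepsilon>0$ there is $N_0$ such that*

$$\|v^N\|\le(c+\varepsilon)\frac RN\qquad(N\ge N_0)$$

*in each of the following cases:*

*(a) $c=11L/3$, with no further assumption;*

*(b) $c=1/\beta$, under Condition (ii);*

*(c) $c=2/s(K)$, under Condition (iii), where $2/\infty=0$.*

*The number $N_0$ depends only on $\varepsilon$, $L$ and $R$, together with $\beta$ in case (b) and $K,\omega$ in case (c).*

*Proof.* All asymptotic estimates below are uniform over problems with the same listed data. Call a routine *reliable* if there is a round, depending only on these data, after which all its calls are accepted.

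First, we count evaluations. In round $\ell$, the accepted calls cost at most $\ell^7+\ell$ and the rejected calls cost at most $\ell^2$. Step 3 costs $O(\ell^6\log\ell)$. Let $\ell=\ell(N)$ be the last round completed within $N$ evaluations. Since round $\ell+1$ is not completed, we have $\ell\to\infty$ and

$$N\le(1+o(1))\,\ell^8/8.\tag{3.12}$$

Suppose that a routine with ratio $\nu=T/n$ is reliable. It stays in $\mathcal L$ throughout every late round. Hence every call accepted in such a round has ratio at least $\nu$, and round $\ell$ increases $t_k$ by at least $\nu\ell^7$. Consequently,

$$t_k\ge(1-o(1))\,\nu\ell^8/8\qquad\text{throughout round }\ell.\tag{3.13}$$

By Lemma 3.2, every routine of type I with $\tau L\le6/11$ is reliable. So (3.13) holds for some $\nu>0$, and $t_k\to\infty$.

Second, we compare $\{x_k\}$ with the sequence $\{u_k\}$ of Lemma 2.5, formed with the accepted lengths $T_k$. This is the merging-path idea of Yoon and Ryu [21]. Suppose that step $k$ is accepted in round $\ell$. Lemma 3.1, with $(u,u^*)=(u_k,w_k)$, gives

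$$\begin{aligned}t_k^2\|x_k-u_k\|^2&\le t_{k-1}^2\|x_{k-1}-u_{k-1}\|^2+\ell T_k^2t_k^2\|w_k\|^2\\&\le t_{k-1}^2\|x_{k-1}-u_{k-1}\|^2+4\ell^2R^2T_k.\end{aligned}$$

Summing, we obtain throughout round $\ell$

$$\|x_k-u_k\|\le2R\ell/\sqrt{t_k}=O(R\ell^{-3}).\tag{3.14}$$

Lemma 2.5 now shows that $x_k\to P_\Gamma x_0$.

Let $(y,v)$ be the output of round $\ell$. By (2.6), (3.13) and (3.14),

$$\Big(1-\frac1\ell\Big)\|v\|\le\frac{2R}{t_k}+O(R\ell^{-9})\le(1+o(1))\frac{16R}{\nu\ell^8}.$$

Then (2.5) gives $\|y-x_k\|\le2\ell^6\|v\|\to0$, so $y^N\to P_\Gamma x_0$. Together with (3.12), the same estimate gives

$$\|v^N\|\le\Big(\frac2\nu+o(1)\Big)\frac RN\tag{3.15}$$

for the ratio $\nu$ of every reliable routine.

Finally, we choose the routine. For (a), take type I with $\tau$ just below $6/(11L)$ and $M$ large. For (b), take type II with $\tau$ just below $2\beta$. For (c), Lemmas 2.1 and 2.2 give filters of type III with $\Pi\supset K$ whose speed exceeds any prescribed number below $s(K)$.

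In cases (b) and (c), fix $M$ so large that Lemma 3.3 applies and $T/n$ is close to $\tau$. If this routine is called at $z$ in round $\ell$, then

$$\|z-u_k\|\le\|x_k-u_k\|+\frac\ell{t_k}\|x_0-u_k\|=O(R\ell^{-3}).$$

By (2.6), its Step 1 returns a vector $w$ with

$$\|w\|\le2\big(\|w_k\|+\|z-u_k\|\big)=O(R\ell^{-3}).$$

For large $\ell$ we therefore have $\|w\|\le\rho$ and $\ell\ge M$, and the call is accepted. The routine is thus reliable, and (3.15) completes the proof. $\square$

**Remark 3.1.** With $x_0=0$, the limit is the solution of least norm, as in [22, Theorem 3.2]. Neither cocoercivity nor a common zero is needed for this conclusion.

**Remark 3.2.** Theorem 3.1 is an asymptotic statement about evaluations of $f$ and resolvents of $A$. Other arithmetic, including the computation of the filters, is not counted. The threshold $N_0$ given by the proof is very large, and we make no claim about practical speed.

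### 3.3. Optimality of the constants

An *$N$-evaluation method* is a deterministic rule that starts at $x_0=0$, evaluates $f$ at most $N$ times, and returns a point $\hat x$. It may also use any prescribed finite number of resolvents of $A$. Its query points and stepsizes may depend arbitrarily on earlier answers, and it may know $K$ and $R$.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $K$ be admissible and let $R>0$. There are numbers $c_N$ with $\liminf c_N\ge2/s(K)$ and the following property. For every $N$-evaluation method, there are a bounded linear monotone $A$ and a continuous affine $f$ such that $f'$ is normal, $W(f')\subset K$, $\operatorname{dist}(0,\Gamma)\le R$, and*

$$\|A\hat x+f(\hat x)\|\ge c_NR/N.$$

*One can take $A=0$ unless $K$ lies in the imaginary axis.*

*Proof.* We may assume $s(K)<\infty$.

First, we apply the resisting-oracle argument of Nemirovsky and Yudin [13]. Let $H_0$ be a separable real Hilbert space with a bounded linear monotone operator $A_0$ and a continuous affine operator $f_0$. Suppose that $\{0\}=E_0\subset\dots\subset E_N$ are finite-dimensional subspaces with

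$$A_0E_j\subset E_j\quad(j\le N),\qquad f_0(E_j)\subset E_{j+1}\quad(j<N).$$

For a linear isometry $U:H_0\to H$, put $A=UA_0U^*$ and $f=Uf_0U^*$. Then

$$J^A_\lambda x=x-UU^*x+UJ^{A_0}_\lambda U^*x.$$

We construct $U$ while the method runs. After $j$ evaluations of $f$, only $U_j=U|_{E_j}$ is fixed. Resolvent queries are answered by the last formula with $U_j$ in place of $U$.

When the next value $f(x)$ is requested, extend $U_j$ isometrically to $E_{j+1}$. Choose the new directions orthogonal to all points queried so far, including $x$, and answer $U_{j+1}f_0(U_j^*x)$. When the method stops, extend $U$ to $H_0$ in the same way, counting $\hat x$ as a queried point.

Every point queried at stage $j$ satisfies $U^*x=U_j^*x$. So all answers were correct, and $U^*\hat x\in E_N$. Therefore

$$\|A\hat x+f(\hat x)\|\ge\inf_{x\in E_N}\|A_0x+f_0(x)\|.\tag{3.16}$$

If $f_0'$ is normal with spectrum in $K$, then so is $f'$, because $0\in K$. Convexity of $K$ then gives $W(f')\subset K$.

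Second, suppose that $K$ does not lie in the imaginary axis. Here we use extremal polynomials, as in [16]. Let $\mathcal P$ be the set of real polynomials $\varphi$ of degree at most $N+1$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Put $m_N=\inf_{\varphi\in\mathcal P}\max_K|\varphi|$. Lemma 2.3 gives $\liminf Nm_N\ge2/s(K)$.

The integral $\int|\varphi|^2d\mu$ is convex and continuous in $\varphi$. It is affine and weak-star continuous in $\mu$ on the compact convex set of probability measures on $K$. By Sion's minimax theorem [17], some such measure satisfies

$$\int|\varphi|^2d\mu\ge m_N^2\qquad\text{for all }\varphi\in\mathcal P.$$

Regard $H_0=L^2(\mu;\mathbb C)$ as a real Hilbert space, and set

$$A_0=0,\qquad f_0(x)(\zeta)=\zeta\,(x(\zeta)-R),\qquad E_j=\operatorname{span}_{\mathbb R}\{\zeta,\dots,\zeta^j\}.$$

Since $K$ is symmetric, $f_0'$ is normal with spectrum in $K$. The constant function $R$ is a zero of $f_0$ of norm $R$. For $x\in E_N$ we have $f_0(x)\in-R\mathcal P$. So the right side of (3.16) is at least $Rm_N$.

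Finally, let $K=[-iL,iL]$. Then $g_K(-r)=\operatorname{arsinh}(r/L)$, so $s(K)=1/L$. Let $n=N+1\ge2$, $H_0=\mathbb R^n$, $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $a=R/\sqrt n$. Put $(Bx)_j=\frac L2(x_{j+1}-x_{j-1})$, where missing coordinates are $0$, and define

$$f_0(x)=Bx-2La\,e_1,\qquad A_0x=\tfrac L2(x_1+2x_n)e_1+\tfrac L2x_ne_n.$$

The matrix $B$ is skew with $\|B\|\le L$, and $\langle A_0x,x\rangle=\frac L2(x_1+x_n)^2\ge0$. The required inclusions for the spaces $E_j$ hold. The vector $(a,\dots,a)$ is a solution of norm $R$.

The coordinates of $A_0x+f_0(x)$ sum to $2L(x_n-a)$. For $x\in E_N$ we have $x_n=0$, and hence

$$\|A_0x+f_0(x)\|\ge\frac{2La}{\sqrt n}=\frac{2LR}{N+1}.\qquad\square$$

Affine operators satisfy the continuity requirement in Condition (iii) for every $\omega$. Theorems 3.1 and 3.2 therefore give the following.

**Corollary 3.1.** *Let $H$ be infinite-dimensional, and fix an admissible $K$, a modulus $\omega$, $R>0$ and $L\ge\max_K|\zeta|$. Let $\mathcal E_N$ be the infimum, over $N$-evaluation methods, of the worst value of $\operatorname{dist}(0,F(\hat x))$ under Conditions (i) and (iii). Then*

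$$\lim_{N\to\infty}N\mathcal E_N=\frac{2R}{s(K)},$$

*and Algorithm 2 attains this limit for all such $K,\omega,R,L$ simultaneously.*

## 4. THE EXAMPLES

The first example shows that the two extra assumptions of [22] cannot both be removed without changing the algorithm. The others evaluate $s(K)$.

**Example 4.1.** In $\mathbb R^2$, let $A(a,b)=\{(0,1)\}$ and $f(a,b)=(-b,a-1)$. Condition (i) holds with $L=1$ and $\Gamma=\{0\}$. Run (1.2) with a constant stepsize $\lambda\in(0,1)$ and any $\gamma\in(0,2)$.

From $x_k=(a,b)$ we obtain $y_k=(a+\lambda b,b-\lambda a)$ and $\eta_k=1/(1+\lambda^2)$. The half-space is $\{(a',b'):b'\le b-\lambda a\}$. Put $\mu=\gamma\lambda/(1+\lambda^2)$. Near the origin the projection is active, so

$$x_{k+1}=\begin{pmatrix}1-\mu\lambda&\mu\\-\lambda&1\end{pmatrix}x_k.$$

This matrix has determinant $1$ and trace in $(1,2)$, so it is similar to a nontrivial rotation. Hence (1.2) fails to converge from every sufficiently small $x_0\ne0$.

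**Example 4.2.** Let $K$ be the disc with diameter $[0,1/\beta]$. Then $g_K(-r)=\log(1+2\beta r)$, so $s(K)=2\beta$. A normal operator with spectrum in $K$ is $\beta$-cocoercive. Thus Theorem 3.2 shows that Theorem 3.1(b) is sharp, in agreement with [14].

**Example 4.3.** Let $f$ be affine, with skew linear part of norm at most $L$. Then $K=[-iL,iL]$, and the exact constant for (1.1) is $2L$.

When $A=0$, the constant $L$ is attainable by the classical Chebyshev method. Indeed, for odd $n$, rescaling the Chebyshev polynomial of degree $n$ gives a real polynomial $\varphi$ with $\varphi(0)=0$, $\varphi'(0)=1$ and $\max_K|\varphi|=L/n$. So inclusions can be strictly harder than equations, even when resolvents are not counted.

**Example 4.4.** Let $f$ be $L$-Lipschitz and $\beta$-cocoercive, with uniformly continuous derivative. We allow $\beta=0$, which means that $f$ is monotone. Write $\beta L=\cos\theta$ with $0<\theta\le\pi/2$.

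For $B=f'(x)$ and a complex unit vector $u$, we have $|\langle Bu,u\rangle|\le\|Bu\|\le L$ and $\operatorname{Re}\langle Bu,u\rangle\ge\beta\|Bu\|^2$. So Condition (iii) holds with the lens

$$K=\{\zeta:|\zeta|\le L,\ \operatorname{Re}\zeta\ge\beta|\zeta|^2\}.$$

Conversely, normal operators with spectrum in $K$ are $L$-Lipschitz and $\beta$-cocoercive. Hence $2/s(K)$ is the exact constant for this class.

The map $m(\zeta)=(\zeta-Le^{i\theta})/(\zeta-Le^{-i\theta})$ sends the exterior of $K$ onto the sector $\theta-\pi<\arg m<2\theta$. It satisfies $m(\infty)=1$, $m(0)=e^{2i\theta}$ and $|m'(0)|=2\sin\theta/L$. With $\kappa=\pi/(\pi+\theta)$, we may therefore take

$$\chi=\frac{m^\kappa-1}{m^\kappa-e^{4i\kappa\theta}}.$$

By (2.3), $s(K)=|\chi'(0)|=2\kappa\sin\theta\cot(\kappa\theta)/L$. Thus

$$c=L\,\frac{\pi+\theta}{\pi\sin\theta}\tan\frac{\pi\theta}{\pi+\theta}.$$

For $\beta>0$, strict convexity of the tangent gives $c<1/\beta$. Since $K$ lies in the half-disc, we also have $c\le3\sqrt3L/2<4L$. The table compares $c$ with the constant $\min\{4L,1/\beta\}$ that follows from [11, 19].

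| $\beta L$ | $0$ | $1/4$ | $1/2$ | $1/\sqrt2$ |
|---|---|---|---|---|
| Earlier constant divided by $L$ | $4$ | $4$ | $2$ | $1.414$ |
| Exact constant divided by $L$ | $2.598$ | $1.960$ | $1.540$ | $1.284$ |

Without differentiability, our results place the constant for monotone $L$-Lipschitz $f$ between $3\sqrt3L/2$ and $11L/3$. They do not determine its exact value.
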